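# Learning Unions of $t$ Boxes in Deterministic Time $\mathrm{poly}(n,\log\ell)\cdot 2^{\tilde O(t^{1/3})}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that exactly learns any union of $t$ boxes in $\{0,\ldots,\ell-1\}^n$, from membership and equivalence queries, in time $\mathrm{poly}(n,\log\ell)\cdot 2^{O(t^{1/3}\log^3 t)}$. Consequently, unions of $O(\log^3 n/(\log\log n)^9)$ boxes are learnable in time $\mathrm{poly}(n,\log\ell)$. Beimel and Kushilevitz proved this for $O(\log n)$ boxes. For $\ell=2$, that is, for $t$-term DNF, Alman, Nadimpalli, Patel, and Servedio recently obtained a randomized algorithm with running time $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt t)}$. Our algorithm has a smaller exponent, uses no randomness, and works for every $\ell$. We also give a general reduction of the problem to dimension $\mathrm{poly}(t,\log n)$.

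**Key Words.** Unions of boxes, DNF, Exact learning, Deterministic algorithms, Matchings, Chebyshev polynomials.

## 1. Introduction

Unions of boxes in $\{0,\ldots,\ell-1\}^n$ are the analogue of DNF formulae for ordered attributes. They can be learned exactly in polynomial time when the dimension $n$ is constant [12] or when the number $t$ of boxes is constant [18]. Further classes can be learned approximately under the uniform distribution [5]. For exact learning with both parameters growing, Beimel and Kushilevitz [7] gave a deterministic algorithm with running time $\mathrm{poly}(n,\log\ell,2^t)$. Their main tool is a reduction that replaces a polynomial dependency on $\ell$ by a polynomial dependency on $\log\ell$.

For $\ell=2$, the bound $\mathrm{poly}(n,2^t)$ goes back to Blum and Rudich [9]; see also [10], [16], and [6]. It stood until Alman et al. [2] gave a randomized algorithm with running time $\mathrm{poly}(n)\cdot2^{\tilde O(\sqrt t)}$. Their result does not transfer to boxes by encoding each comparison "$x_i\ge a$" as a variable. Most boolean vectors then encode no point, and declaring these vectors positive may add $\Theta(nt)$ terms. Among bounds that are polynomial in $n$, we know of no improvement on $2^{O(t)}$ for general $\ell$. For deterministic algorithms we know of none even when $\ell=2$.

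We prove the following, all by deterministic algorithms.

1. Unions of $t$ boxes can be learned in time $\mathrm{poly}(n,\log\ell)\cdot2^{O(t^{1/3}\log^3t)}$ (Theorem 6.4). In particular, $t$-term DNF can be learned in time $\mathrm{poly}(n)\cdot2^{O(t^{1/3}\log^3t)}$.
2. Unions of $O(\log^3n/(\log\log n)^9)$ boxes can be learned in time $\mathrm{poly}(n,\log\ell)$ (Corollary 6.5).
3. Any algorithm for unions of $t$ boxes in dimension $\mathrm{poly}(t,\log n)$ yields one for dimension $n$, with polynomial overhead (Theorem 6.3). This does for $n$ what the reduction of [7] does for $\ell$.

As in [7] and [2], the hypotheses are not required to be small unions of boxes.

The difficulty is that other boxes may hide the faces of a box from membership queries. In Section 3 we cover the domain by cells in which every long box has private coordinates. In Section 4 we use these coordinates to reach the boundary of the union. There, queries determine all sides of a box except for a *known* set of at most $t$ sides and an *unknown* set of $\tilde O(t^{2/3})$ sides. In Section 5 we turn this information into a learning algorithm with running time $(n\ell t)^{O(t^{1/3}\log t\log(\ell t))}$. In Section 6 we remove the dependency of the exponential factor on $n$ and $\ell$.

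Several ingredients come from earlier work.

- Protecting one coordinate per box and sweeping through the coordinates are ideas of [9] and [2]. Running a Winnow-type algorithm [17] on Chebyshev approximations, over features found by queries, is from [2].
- Restricting frequently used variables to obtain a decision list is from Bshouty [11] and Klivans and Servedio [15].
- Guessing a few examples, so that the remaining ones have low weight, is the idea behind the agnostic learner for disjunctions of Diakonikolas, Kane, and Ren [14].
- Matchings between clauses and variables are classical [1].

The main new steps are Lemma 4.3, a deterministic on-line version of the idea of [14] for ordered alphabets (Lemmas 5.1 and 5.2), and the reduction of Section 6.

## 2. Preliminaries

**2.1. The Learning Model.** We work in Angluin's model [4]. A *membership query* (MQ) returns the value of the target $f$ at a chosen point. An *equivalence query* (EQ) submits a hypothesis $h$, given as a circuit. The answer is YES if $h\equiv f$, and otherwise an arbitrary point on which $h$ and $f$ differ. An algorithm *learns a class in time $T$* if it receives YES within $T$ steps, for every target in the class and every choice of counterexamples. All algorithms below are deterministic and are given $n,\ell,t$. We assume $n,\ell,t\ge2$. Time bounds are nondecreasing in each parameter, and $\log$ is to base 2.

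**2.2. Boxes.** Let $[\ell]=\{0,\ldots,\ell-1\}$; its elements are *letters*. A *box* is a product $B=B_1\times\cdots\times B_n$ of intervals of $[\ell]$, called its *sides*. The class $\mathrm{BOX}_t$ consists of the indicator functions of unions of at most $t$ boxes.

**THEOREM 2.1** [7, Section 4]. *If $\mathrm{BOX}_t$ can be learned in time $T(n,\ell,t)$, then it can be learned in time $\mathrm{poly}(n,t,\log\ell,T(n,2nt+1,t))$.*

This reduction is deterministic. It runs the given algorithm at most $2nt+1$ times, on restrictions of $f$ to alphabets of at most $2nt+1$ letters.

**Notation.** Fix a family $\mathcal B$ of at most $t$ nonempty boxes whose union is $f^{-1}(1)$. Let $\mathcal B(x)$ be the family of those that contain $x$. A point $x$ is *positive* if $f(x)=1$ and *negative* otherwise. The point $x^{i\leftarrow a}$ is $x$ with its $i$th letter replaced by $a$.

Coordinate $i$ *separates* $x$ from a box $B$ if $x_i\notin B_i$, and $\mathrm{dist}(x,B)$ is the number of separating coordinates. The smallest box containing a set $Y$ is $\mathrm{box}(Y)$; all sides of $\mathrm{box}(\emptyset)$ are empty. A *partial assignment* $\alpha$ prescribes letters on a set $\mathrm{dom}\,\alpha$ of coordinates, and its *size* is $|\mathrm{dom}\,\alpha|$.

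A *guard* for $z$ is a set of coordinates that contains, for each $B\in\mathcal B\setminus\mathcal B(z)$, a coordinate separating $z$ from $B$. Every point has a guard of size at most $t$. The following two objects can be computed with $n\ell$ MQs each.

- For positive $z$, let $A(z)$ be the box whose $i$th side is the smallest interval containing $\{a:f(z^{i\leftarrow a})=1\}$.
- For negative $x$, let $R(x)=\{i: f(x^{i\leftarrow a})=1\text{ for some }a\}$.

**LEMMA 2.2.**

(a) *If $z'$ agrees with $z$ on a guard for $z$, then $\mathcal B(z')\subseteq\mathcal B(z)$.*

(b) *Let $z$ be positive. Every $B\in\mathcal B(z)$ is contained in $A(z)$. If $i$ lies outside some guard for $z$, then $A(z)_i=\bigcup_{B\in\mathcal B(z)}B_i$.*

(c) *If $x$ is negative, then $|R(x)|\le t$.*

**PROOF.** Part (a) and the first assertion of (b) are immediate. The second assertion follows from (a), since a union of intervals through $z_i$ is an interval. For (c), each $i\in R(x)$ is the only coordinate separating $x$ from some box of $\mathcal B$. $\square$

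Throughout we use the parameters
$$d=\lceil t^{1/3}\rceil,\qquad \lambda=\lfloor\log 8t\rfloor+1,\qquad r=17\lambda^2d,\qquad W=80\lambda d^2 .$$
They satisfy $d\ge2$, $t\le d^3$, $2^\lambda>8t$, and $5\le\lambda\le4d$.

## 3. Covering the Domain by Regular Cells

The objects of this section are used only in the analysis. Let $C$ be a nonempty box, which we call a *cell*. The *support* of $B\in\mathcal B$ in $C$ is
$$\mathrm{supp}(B)=\{i:C_i\not\subseteq B_i\}.$$
If $i\in\mathrm{supp}(B)$, then $B_i$ misses an endpoint of $C_i$. A point of $C$ can be separated from $B$ only by coordinates of $\mathrm{supp}(B)$.

Let $\alpha$ be a partial assignment satisfied by all points of $C$, and let $K$ be a set of coordinates. Call $B\in\mathcal B$ *live* if $\alpha_i\in B_i$ for all $i\in\mathrm{dom}\,\alpha$. The support of a live box is disjoint from $\mathrm{dom}\,\alpha$. Call $B$ *free* if it is live and $\mathrm{supp}(B)\not\subseteq K$.

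**DEFINITION 3.1.** A cell $C$ is *regular* if there are such $\alpha$ and $K$, with $\alpha$ of size at most $\min(r,t)$ and $|K|\le8t$, for which the following hold.

- **(R1)** Every coordinate lies in the supports of at most $2d^2$ live boxes.
- **(R2)** Every live box $B$ satisfies $|\mathrm{supp}(B)\cap K|\le\lambda d^2$.
- **(R3)** Each free box $B$ can be given eight coordinates of $\mathrm{supp}(B)\setminus K$, so that no coordinate is given twice.

**LEMMA 3.2.** *For every nonempty $X\subseteq[\ell]^n$ there is a partial assignment $\alpha$ of size at most $r$ such that the set $X_\alpha$ of points of $X$ satisfying $\alpha$ is nonempty and $\mathrm{box}(X_\alpha)$ is regular.*

**PROOF.** We maintain $\alpha$ and an ordered list $K$, both initially empty, and put $C=\mathrm{box}(X_\alpha)$. We extend $\alpha$ only by setting a coordinate $i$ to an endpoint of $C_i$, so $X_\alpha$ stays nonempty. The cell, the supports, and the family of live boxes can only shrink.

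Each round begins as follows. As long as some nonempty family $\mathcal J$ of free boxes has fewer than $8|\mathcal J|$ coordinates outside $K$ in the union of its supports, append these coordinates to $K$. The boxes of $\mathcal J$ are never free again, so $|K|\le8t$ at all times. When no such family remains, (R3) holds by Hall's theorem. If (R1) and (R2) also hold, we stop. Otherwise we extend $\alpha$ once, as described next, and start a new round.

Suppose that (R1) fails at $i$. Then more than $d^2$ live boxes miss the same endpoint of $C_i$. Set coordinate $i$ to this endpoint. These boxes cease to be live, so this case occurs at most $t/d^2\le d$ times.

Suppose that (R2) fails. A *block* is the set of coordinates in positions $a2^h+1,\ldots,(a+1)2^h$ of $K$, for integers $a,h\ge0$, once all these positions are filled. The list $K$ is a disjoint union of at most $\lambda$ blocks. The sizes of all blocks ever formed sum to at most $8t\lambda$.

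For a block $J$, let $m_J$ be the number of live boxes with more than $d^2$ support coordinates in $J$. This number never increases. Since (R2) fails, some block has $m_J\ge1$, and hence $|J|>d^2$. Some $i\in J$ lies in the supports of more than $m_Jd^2/|J|$ of these $m_J$ boxes, and at least half of those miss the same endpoint of $C_i$. Set coordinate $i$ to this endpoint. This multiplies $m_J$ by at most $1-d^2/(2|J|)$. Therefore $J$ is used at most
$$1+\frac{2|J|}{d^2}\ln t\le\frac{2\lambda|J|}{d^2}$$
times, and all blocks together are used at most $16\lambda^2d$ times.

The process thus stops after at most $r$ extensions. Each extension removes a live box, so there are also at most $t$ of them. $\square$

## 4. Describing a Box Using Membership Queries

**DEFINITION 4.1.** A pair $(S,R)$ *describes* $B\in\mathcal B$ if $S$ is a box containing $B$, $R$ is a set of at most $t$ coordinates, and $S_i=B_i$ for all but at most $W$ coordinates $i\notin R$.

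We search for descriptions by moving away from a positive point. Fix a prime $p$ with $\max(n,d^2)<p\le2\max(n,d^2)$. For $a,b\in\mathbb Z_p$ let
$$Z_{a,b}=\{i\in\{1,\ldots,n\}:(ai+b\bmod p)<p/d^2\}.$$
For uniformly random $a,b$, the events $i\in Z_{a,b}$ are pairwise independent, and their common probability lies between $1/d^2$ and $2/d^2$. We allow two kinds of moves.

- A *short move* changes one coordinate arbitrarily. It costs $1$.
- A *long move* starts at a positive point $z$ and costs $d/8$. It is specified by $a,b$, an index $j$, a set $E$ of at most $60d$ coordinates, and a direction (upper or lower). For each $i\in Z_{a,b}\setminus E$ with $i\le j$, it replaces $z_i$ by the endpoint of $A(z)_i$ in that direction.

Given a positive point $z$ and a guard $P$ for $z$, call $B\in\mathcal B(z)$ *tight* if $B_i=A(z)_i$ for all but at most $8d^2$ coordinates $i\notin P$.

**LEMMA 4.2.** *Let $z$ be positive, and let $P$ be a guard for $z$ with $|P|\le10t$. If fewer than half of the boxes of $\mathcal B(z)$ are tight, then some move, of cost $c$ say, leads to a point $z'$ that agrees with $z$ on $P$ and satisfies*
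$$0<|\mathcal B(z')|<e^{-c/d}|\mathcal B(z)|.$$

**PROOF.** Put $\mathcal A=\mathcal B(z)$. For one of the two directions, more than $|\mathcal A|/4$ boxes each miss the endpoint $e_i$ of $A(z)_i$ in that direction for more than $4d^2$ coordinates $i\notin P$. Call these boxes *loose*. By Lemma 2.2(a), changes outside $P$ enter no new box.

Suppose that some $e_i$ with $i\notin P$ is missed by at least half of $\mathcal A$. The point $z^{i\leftarrow e_i}$ is positive and $1/2<e^{-1/d}$, so this short move suffices.

Otherwise choose $Z=Z_{a,b}$ at random. By Chebyshev's inequality, $Z$ avoids a given set of $4d^2$ coordinates with probability at most $1/4$. Hence, with probability at least $1/2$, at least half of the loose boxes miss $e_i$ for some $i\in Z\setminus P$. The expectation of $|Z\cap P|$ is at most $20d$, so $|Z\cap P|\le60d$ with probability at least $2/3$. Fix $Z$ with both properties and put $E=Z\cap P$.

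The long move with $j=n$ exits more than $|\mathcal A|/8$ boxes. Take the least $j$ with this property. Each single coordinate accounts for fewer than $|\mathcal A|/2$ boxes, so this move exits fewer than $5|\mathcal A|/8$ of them. Since $7/8<e^{-1/8}$, it is as required. $\square$

> **PROCEDURE DESCRIBE$(y)$**
>
> 1. List all positive points $z$ reachable from $y$ by moves of total cost at most $\lambda d$.
> 2. For each such $z$, and each negative $x$ that differs from $z$ in one coordinate, output $(A(z),R(x))$.

**Fig. 1.** Listing candidate descriptions.

There are at most $n\ell$ short moves and $(nt)^{O(d)}$ long moves from any point. A sequence in Step 1 has at most $\lambda d$ short moves and $8\lambda$ long ones. Hence DESCRIBE runs in time $(n\ell t)^{O(\lambda d)}$.

**LEMMA 4.3.** *Let $C$ be regular and let $y\in C$ be positive. Suppose that every box of $\mathcal B(y)$ has more than $W$ coordinates in its support. Then some pair output by* DESCRIBE$(y)$ *describes a box of $\mathcal B(y)$.*

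**PROOF.** Take $\alpha$ and $K$ from Definition 3.1, and put $F=K\cup\mathrm{dom}\,\alpha$. We first observe that
$$\text{a point that agrees with $y$ on $F$ lies only in free boxes.}\tag{1}$$
Indeed, a box that is not live is excluded by $\alpha$. A live box with support inside $K$ does not contain $y$, by (R2) and the hypothesis. Since $y\in C$, a coordinate of $K$ separates $y$ from it.

Let $\mathrm{cost}(z)$ be the least cost of reaching $z$ from $y$. For positive $z$ define
$$\Phi(z)=\mathrm{cost}(z)+d\ln|\mathcal B(z)|.$$
Call $z$ *admissible* if it satisfies $\alpha$ and $\emptyset\ne\mathcal B(z)\subseteq\mathcal B(y)$. A *switch* is a triple $(z,u,e)$ such that $z$ is admissible, $e\in C_u$, and $z^{u\leftarrow e}$ is negative.

*Step 1: There is a switch $(z,u,e)$ with $\Phi(z)\le\lambda d$.*

Among the admissible points that agree with $y$ on $F$, let $z$ minimize $\Phi$. Then $\Phi(z)\le\Phi(y)\le d\ln t$. Put $\mathcal A=\mathcal B(z)$. For each $B\in\mathcal B\setminus\mathcal A$ choose a coordinate $\pi(B)$ separating $z$ from $B$. Let $P$ consist of $F$ and these coordinates. It is a guard of size at most $10t$. By Lemma 4.2 and minimality, the family $\mathcal A'$ of tight boxes has size at least $|\mathcal A|/2$.

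Suppose that some $B\in\mathcal A'$ has more than $8d^2$ support coordinates outside $P$. One of them, $u$, satisfies $B_u=A(z)_u$. Then $(z,u,e)$ is a switch for any $e\in C_u\setminus B_u$, and Step 1 is done.

Otherwise, by (R2), each $B\in\mathcal A'$ has at most $8d^2+\lambda d^2\le W/2$ support coordinates outside $P\setminus F$. So at least half of its support lies in $P\setminus F$. Put
$$\nu=\sum_{B\in\mathcal A'}|\mathrm{supp}(B)|\ge W|\mathcal A|/2 .$$
By (R3) there are eight injective maps, with disjoint images, each sending every free box $B$ to a coordinate of $\mathrm{supp}(B)\setminus F$. One of them, $\mu$, has an image $U$ with
$$\sum_{B\in\mathcal A'}|\mathrm{supp}(B)\cap U|\le\nu/8 .$$

Form a directed graph on the coordinates, with an arc $\pi(B)\to\mu(B)$ for each free $B\notin\mathcal A$. The arc records that, after changing $\pi(B)$, we can stay outside $B$ by changing $\mu(B)$.

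Call the elements of $P\setminus(F\cup U)$ *roots*. For a root $u$, let $V(u)\subseteq U$ be the set of coordinates reachable from $u$ by a nonempty path. All in-degrees are at most one, and roots have in-degree zero. Hence the sets $V(u)$ are pairwise disjoint. There are at most $t$ roots and $|U|\le t$, so
$$\sum_{u\text{ a root}}(1+|V(u)|)\le2t.\tag{2}$$

For $B\in\mathcal A'$ and a root $u$, call $(B,u)$ *good* if $u\in\mathrm{supp}(B)$ and $V(u)\cap\mathrm{supp}(B)=\emptyset$. There are at least $\nu/2$ pairs $(B,u)$ with $B\in\mathcal A'$ and $u\in\mathrm{supp}(B)\cap(P\setminus F)$. For a given $B$, a coordinate $i\in\mathrm{supp}(B)\cap U$ disqualifies at most two values of $u$: the coordinate $i$ itself, and the root $u$ with $i\in V(u)$, if there is one. So at least $\nu/4\ge W|\mathcal A|/8$ pairs are good.

By (2) and the inequality $W/(16t)\ge2/d$, some root $u$ belongs to at least $2\theta|\mathcal A|$ good pairs, where
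$$\theta=(1+|V(u)|)/d .$$
In particular $\theta\le1/2$. Moreover, some endpoint $e$ of $C_u$ is missed by the $u$th sides of at least $\theta|\mathcal A|$ boxes of $\mathcal A$.

Each $i\in V(u)$ equals $\mu(B')$ for a unique free $B'\notin\mathcal A$. Obtain $z'$ from $z$ by giving each such coordinate a letter of $C_i\setminus B'_i$. Put $x=(z')^{u\leftarrow e}$.

Neither $z'$ nor $x$ lies in a box $B'\notin\mathcal A$. To see this, note that both agree with $y$ on $F$, so by (1) we may assume that $B'$ is free. If $\pi(B')\notin V(u)\cup\{u\}$, then $\pi(B')$ still separates both points from $B'$. Otherwise $\mu(B')\in V(u)$, and $\mu(B')$ separates them from $B'$.

If $(B,u)$ is good, then $z'\in B$, because each changed coordinate $i$ received a letter of $C_i\subseteq B_i$. So $z'$ is admissible, and $\Phi(z')\le\Phi(z)+d\le\lambda d$. If $x$ were positive, it would be admissible, would agree with $y$ on $F$, and would satisfy
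$$\Phi(x)\le\Phi(z)+\theta d+d\ln(1-\theta)<\Phi(z).$$
This contradicts the choice of $z$. Hence $(z',u,e)$ is a switch.

*Step 2: A switch of least potential yields a description.*

Now let $(z,u,e)$ minimize $\Phi(z)$ among all switches. Put $x=z^{u\leftarrow e}$ and $\mathcal A=\mathcal B(z)$. By Step 1, $\mathrm{cost}(z)\le\lambda d$, so DESCRIBE outputs $(A(z),R(x))$. Note that $u\in R(x)$.

Let $P$ be the union of $\mathrm{dom}\,\alpha$, a guard for $z$, and a guard for $x$, chosen so that $|P|\le3t$. If a positive point $z'$ agrees with $z$ on $P$, then $(z',u,e)$ is a switch, by Lemma 2.2(a). Lemma 4.2 and minimality therefore show that at least half of the boxes of $\mathcal A$ are tight with respect to $P$.

It remains to control the coordinates of $P$. Let $E$ consist of $\mathrm{dom}\,\alpha$ and, for each live $B\notin\mathcal A$ with $u\in\mathrm{supp}(B)$, one coordinate separating $z$ from $B$. By (R1), $|E|\le r+2d^2$.

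Let $v\notin R(x)\cup E$, and let $a$ be an endpoint of $A(z)_v$. We claim that $\mathcal B(z^{v\leftarrow a})\subseteq\mathcal A$. A box $B$ containing $z^{v\leftarrow a}$ is live. It does not contain the negative point $x^{v\leftarrow a}$, so $e\notin B_u$ and $u\in\mathrm{supp}(B)$. If $B\notin\mathcal A$, then a coordinate of $E$ would separate $z^{v\leftarrow a}$ from $B$. This proves the claim.

It follows that $(z^{v\leftarrow a},u,e)$ is a switch. By minimality,
$$|\mathcal B(z^{v\leftarrow a})|\ge \exp(-1/d)\,|\mathcal A|\ge(1-1/d)|\mathcal A|.$$
Applying this to both endpoints, we find that at most $2|\mathcal A|/d$ boxes $B\in\mathcal A$ have $B_v\ne A(z)_v$.

Sum over $v\in P\setminus(R(x)\cup E)$ and average over the tight boxes. Some tight $B$ has $B_v\ne A(z)_v$ for at most $12t/d\le12d^2$ such coordinates $v$. Outside $R(x)$, this box differs from $A(z)$ in at most
$$|E|+12d^2+8d^2\le r+22d^2\le W$$
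sides. By Lemma 2.2(b),(c), the pair $(A(z),R(x))$ describes $B$. Finally, $B\in\mathcal B(y)$ because $z$ is admissible. $\square$

## 5. Learning Boxes in Low Dimension

**5.1. Approximating a Box from Inside.** A description $(S,R)$ leaves the sides indexed by $R$ undetermined. We approximate them using a few earlier counterexamples. A side can be enlarged up to $\ell$ times, so it is not enough to count enlargements. Instead we give more weight to recent counterexamples.

Put $M=4d\ell$ and $\varepsilon=1/(4d)$. A *ray* on coordinate $i$ is a set of the form $\{x:x_i\ge a\}$ or $\{x:x_i\le a\}$. Given probability distributions $X_1,X_2,\ldots$ on $[\ell]^n$, let
$$\omega_k=\sum_{j<k}\frac{X_j}{k-j}.$$
A ray $H$ is *dense at time $k$* if $\omega_k(H)>\varepsilon$.

**LEMMA 5.1.** *Let $|R|\le t$ and let $X_1,\ldots,X_M$ be distributions. For each $k\le M$, let $Y_k$ be a set of points that meets every ray on a coordinate of $R$ that is dense at time $k$. Then there are $k\le M$ and $x$ with $X_k(x)>0$ such that $x_i\notin\mathrm{box}(Y_k)_i$ for at most $d^2$ coordinates $i\in R$.*

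**PROOF.** Fix $i\in R$. For $k\le M+1$, let $a_k\in\{0,\ldots,\ell\}$ be least such that $H_k=\{x:x_i\ge a_k\}$ is not dense at time $k$. Put
$$g(k)=\sum_{j<k}\bigl(X_j(H_j)-\varepsilon\bigr).$$
Call $k\le M+1$ a *ladder index* if $g(k')>g(k)$ whenever $k<k'\le M+1$.

If $k$ is a ladder index, then $a_{k'}>a_k$ for all $k'>k$. Otherwise take the first $k'>k$ with $a_{k'}\le a_k$. Then $H_j\subseteq H_{k'}$ for $k\le j<k'$, and so
$$\omega_{k'}(H_{k'})\ge\frac1{k'-k}\sum_{j=k}^{k'-1}X_j(H_j)>\varepsilon,$$
a contradiction. Hence there are at most $\ell+1$ ladder indices.

The first ladder index is the last minimizer of $g$, so its $g$-value is at most $g(1)=0$. The ladder index following a ladder index $k$ is the last minimizer of $g$ on $\{k+1,\ldots,M+1\}$, so its value is at most $g(k+1)\le g(k)+1$. As $M+1$ is a ladder index, we get $g(M+1)\le\ell$. That is,
$$\sum_{k\le M}X_k(H_k)\le\ell+\varepsilon M=2\ell .$$
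The same bound holds for the largest nondense rays in the other direction.

If $x_i\notin\mathrm{box}(Y_k)_i$, then one of the two rays on $i$ that start at $x_i$ misses $Y_k$, and so is not dense at time $k$. Thus $x$ lies in $H_k$ or in its counterpart for the other direction. The expected number of such $i\in R$ under $X_k$, summed over $k\le M$, is therefore at most $4\ell t\le Md^2$. The lemma follows by averaging. $\square$

**5.2. Learning Inside a Regular Cell.** Put
$$\Lambda=\lceil1+\ln M\rceil,\quad s=16d\Lambda\lambda,\quad L=2^{14}t^3d^2\Lambda^2,\quad D=\lceil\lambda\sqrt W\rceil,\quad\Gamma=6t(2n\ell+2)^D .$$
Let $\eta=1/(4\Gamma)$, let $m$ be the least prime with $m\ge\max(L,48n\ell\Gamma^2)$, and write $\chi(x)=2f(x)-1$.

The algorithm of Figure 2 works in phases of $m$ counterexamples, whose *positions* in the phase are $0,\ldots,m-1$. It keeps a list $\mathcal L$ of pairs $(S,R)$. At the start of each phase it builds the following objects.

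- For $a,b\in\mathbb Z_m$, the *pool* $(a,b)$ consists of the counterexamples in positions $a+bj\bmod m$, $0\le j<L$, of all completed phases.
- For each $(S,R)\in\mathcal L$ and each subset $Y$ of a pool with $|Y|\le s$, there is a *template*. It is the box with sides $\mathrm{box}(Y)_i$ for $i\in R$ and $S_i$ for $i\notin R$. The whole domain is also a template.
- The *features* are the distinct functions
$$\pm\,\mathbf 1[\mathrm{dist}(x,I)\le d^2]\cdot\mathbf 1[x\text{ satisfies }\beta],$$
where $I$ is a template and $\beta$ is a partial assignment of size at most $D$.

> **ALGORITHM LEARN_CELL**
>
> 1. Set $\mathcal L\leftarrow\emptyset$.
> 2. Perform the following phase $tM+1$ times.
>    - (a) Build the features, and give each feature $\phi$ the weight $w_\phi=1$.
>    - (b) Repeat $m$ times: ask an EQ with the hypothesis $\mathbf 1[\sum_\phi w_\phi\phi(x)>0]$, and on the counterexample $x$ multiply each $w_\phi$ by $1+\eta\chi(x)\phi(x)$.
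>    - (c) For each positive counterexample $y$ of the phase, add the output of DESCRIBE$(y)$ to $\mathcal L$.
> 3. Retire.

**Fig. 2.** The learner for one cell. It is not told the cell.

Here $m=(n\ell t)^{O(D)}$, there are $m^2$ pools, and each pool has $\mathrm{poly}(\ell,t)$ points. A complete run therefore takes time
$$(n\ell t)^{O(D+s+\lambda d)}=(n\ell t)^{O(d\log t\log(\ell t))}.\tag{3}$$

**LEMMA 5.2.** *If all counterexamples lie in one regular cell $C$, then* LEARN_CELL *never retires.*

**PROOF.** We charge every completed phase to a box of $\mathcal B$. A phase is charged to $B$ either because it produces the first description of $B$, or because it is declared a *$B$-phase*. With the $j$th $B$-phase we will associate at least $m/(8t)$ *marked* positions, whose counterexamples lie in $B$. Let $X_j$ be the distribution of the counterexample at a uniformly random marked position.

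*Choosing templates.* At the start of a phase we assign templates $I_B$ to some of the boxes. If $|\mathrm{supp}(B)|\le W$, call $B$ *narrow* and let $I_B$ be the whole domain. A box that is not narrow and has no description in $\mathcal L$ gets no template.

For any other box $B$, let $(S,R)$ be its first description in $\mathcal L$. Suppose that there have been $k-1<M$ earlier $B$-phases. We claim that some pool has a subset $Y\subseteq B$, of size at most $s$, that meets all rays on coordinates of $R$ that are dense at time $k$.

If no such ray is dense, take $Y=\emptyset$. Otherwise it suffices to meet the smallest dense ray for each coordinate and direction, and there are at most $2t$ of these. For a set $H$ of points and a position $c$, let $\varphi_H(c)$ be the sum of the numbers
$$\frac{m}{(k-j)\cdot(\text{number of marked positions in the $j$th $B$-phase})}$$
over those $j<k$ for which position $c$ of the $j$th $B$-phase is marked and holds a point of $H$. Then $0\le\varphi_H\le8t\Lambda$, and the mean of $\varphi_H$ over all positions is $\omega_k(H)$.

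Let $\omega'(H)$ be the mean of $\varphi_H$ over the $L$ positions that define the pool $(a,b)$. For random $a,b$ these positions are uniform and pairwise independent [13]. By Chebyshev's inequality,
$$\Pr\bigl[|\omega'(H)-\omega_k(H)|\ge\varepsilon/2\bigr]\le\frac{4(8t\Lambda)^2}{\varepsilon^2L}=\frac1{4t}.$$
So for some pool the deviation is less than $\varepsilon/2$ for each of our rays and for the whole domain. For this pool, $\omega'$ is a measure on its points in $B$. It has total mass at most $2\Lambda$, and gives each of our rays mass at least $\varepsilon/2$. If we draw $s$ independent points from $\omega'$, normalized, then each ray is missed with probability at most $e^{-s/(16d\Lambda)}=e^{-\lambda}<1/(2t)$. This proves the claim. Let $I_B$ be the template given by $(S,R)$ and $Y$.

For every box with a template we have
$$x\in C\ \text{ and }\ \mathrm{dist}(x,I_B)\le d^2\quad\Longrightarrow\quad\mathrm{dist}(x,B)\le2W.\tag{4}$$
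For narrow boxes this is clear. For the others it holds because $(I_B)_i\subseteq B_i$ for all but at most $W$ coordinates.

Say that $B$ *covers* $x$ if $B$ has a template, $x\in B$, and $\mathrm{dist}(x,I_B)\le d^2$.

*A combination of features.* Let $\tau_D$ be the Chebyshev polynomial of degree $D$, and put
$$q(j)=\tau_D\Bigl(\frac{2W-j}{2W-1}\Bigr)\Big/\tau_D\Bigl(\frac{2W}{2W-1}\Bigr).$$
Recall that $|\tau_D|\le1$ on $[-1,1]$ and that $\tau_D(1+\delta)\ge\frac12(1+\sqrt{2\delta})^D$ for $\delta\ge0$. The denominator is thus at least $\frac12 2^{D/\sqrt W}\ge4t$. So $q(0)=1$, and $|q(j)|\le1/(4t)$ for $1\le j\le2W$. For each box with a template define
$$\psi_B(x)=\mathbf 1[\mathrm{dist}(x,I_B)\le d^2]\cdot q(\mathrm{dist}(x,B)).$$
Let $x\in C$. By (4), $\psi_B(x)=1$ if $B$ covers $x$, and $|\psi_B(x)|\le1/(4t)$ otherwise.

Write $q(j)=\sum_{h\le D}c_h\binom jh$, where $c_h=\sum_{i\le h}(-1)^{h-i}\binom hi q(i)$. As $D\le2W$, we have $|c_h|\le2^h$. Also, $\binom{\mathrm{dist}(x,B)}h$ counts the partial assignments of size $h$ that $x$ satisfies and whose letters all lie outside the corresponding sides of $B$. Hence
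$$\Psi=4\sum_B\psi_B-2$$
is a linear combination of features whose coefficients have absolute values summing to at most $\Gamma$. On $C$ we have $\chi\Psi\ge1$ at negative points and at covered points. At uncovered positive points we have $\chi\Psi\ge-3$.

*Many counterexamples are uncovered.* Consider a completed phase. The number $G$ of features is at most $2\ell^{2n}(\ell+1)^n$, so $\ln G\le3n\ell$. On a counterexample $x$ we have $\chi(x)\sum_\phi w_\phi\phi(x)\le0$. So the total weight never increases, and each final weight is at most $G$.

Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, every feature satisfies
$$\sum_x\chi(x)\phi(x)\le\frac{\ln G}{\eta}+\eta m,$$
where the sum is over the $m$ counterexamples of the phase. The features are closed under negation. Hence, if $m'$ of the counterexamples are positive and uncovered,
$$m-4m'\le\sum_x\chi(x)\Psi(x)\le4\Gamma^2\ln G+\frac m4\le\frac m2 .$$
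Thus $m'\ge m/8$.

*Charging the phase.* An uncovered point lies in no narrow box. Suppose that one of these $m'$ points lies in no box with a template. Then, by Lemma 4.3, Step 2(c) finds the first description of some box, and we charge the phase to that box.

Otherwise some box $B$, which has a template and is not narrow, contains at least $m/(8t)$ of these counterexamples. Declare the phase a $B$-phase and mark their positions. Each of them has distance more than $d^2$ from $I_B$. Since they lie in $B\subseteq S$, all coordinates separating them from $I_B$ belong to $R$.

By Lemma 5.1, there cannot be $M$ such phases for the same box $B$. Each box is therefore charged at most $M$ times in all, and at most $tM$ phases are completed. $\square$

**5.3. Combining the Cells.** We use the standard technique of levels for learning decision lists on-line (see [8]).

**THEOREM 5.3.** *The class $\mathrm{BOX}_t$ can be learned in time $(n\ell t)^{O(t^{1/3}\log t\log(\ell t))}$.*

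**PROOF.** Let $N\le(n\ell+1)^r$ be the number of partial assignments of size at most $r$. Start a copy $(j,\alpha)$ of LEARN_CELL for each level $j\in\{1,\ldots,N\}$ and each such assignment $\alpha$. Suspend a copy whenever it asks an EQ. Order the copies by level, breaking ties in a fixed way.

The copy *responsible* for $x$ is the first copy $(j,\alpha)$ that has not retired and for which $x$ satisfies $\alpha$. Our hypothesis evaluates at $x$ the pending hypothesis of this copy. A counterexample is passed to the copy responsible for it, and is a valid counterexample for that copy.

For the analysis, apply Lemma 3.2 to the whole domain, remove the points that satisfy the resulting assignment, and repeat until no point remains. We obtain distinct assignments $\alpha_1,\ldots,\alpha_{N'}$, with $N'\le N$, and regular cells $C_1,\ldots,C_{N'}$. Every point satisfies some $\alpha_j$, and it lies in $C_j$ for the least such $j$.

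We show by induction on $j$ that the copy $(j,\alpha_j)$ never retires. By the induction hypothesis, it is never responsible for a point that satisfies one of $\alpha_1,\ldots,\alpha_{j-1}$. So all its counterexamples lie in $C_j$, and Lemma 5.2 applies.

Thus every point always has a responsible copy, and every counterexample advances one of the $N^2$ copies. By (3), the answer YES is received within the stated time. $\square$

## 6. Reducing the Dependency on $n$

We now express $f$ through restrictions to few coordinates, each of which can be learned separately. A *pattern* is a map $\sigma:\{1,\ldots,n\}\to\{+,-,0\}$. We need a small, almost pairwise independent list of patterns. The construction is standard (compare [3]).

**LEMMA 6.1.** *For each power of two $k\ge2$ there is a list $\Sigma_k$ of $\mathrm{poly}(k,\log n)$ patterns, constructible in time $\mathrm{poly}(k,n)$, such that the following hold for a uniformly random $\sigma\in\Sigma_k$ and for each of the signs $+$ and $-$.*

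(a) *Each coordinate receives this sign with probability $1/k$.*

(b) *For any set of at least $k^2$ coordinates, the probability that none of them receives this sign is at most $2/k$.*

**PROOF.** Let $Q$ be the least power of two with $Q\ge k^2\lceil\log n\rceil$. Let $g_i$ be the polynomial over $\mathrm{GF}(Q)$ whose coefficients are the binary digits of $i-1$. Reserve two disjoint subsets of $\mathrm{GF}(Q)$, each of size $Q/k$, for the two signs. Each triple $(a,b,c)\in\mathrm{GF}(Q)^3$ defines a pattern, in which $i$ receives a sign if $bg_i(a)+c$ lies in the subset reserved for that sign, and receives $0$ otherwise. Part (a) is clear.

For $i\ne j$ we have $g_i(a)=g_j(a)$ with probability at most $1/k^2$. For every other $a$, the values at $i$ and $j$ are independent. So both coordinates receive a given sign with probability at most $1/k^2+1/k^3$. Among $k^2$ coordinates, the number receiving the sign therefore has mean $k$ and variance at most $2k$. Chebyshev's inequality gives (b). $\square$

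Put $\Delta=2^{10}t^5$. A point $z$ is an *anchor* of $B\in\mathcal B$ if $z\in B$ and $B_i=A(z)_i$ for all but at most $\Delta$ coordinates.

**LEMMA 6.2.** *Given a positive point $y$, one can compute in time $\mathrm{poly}(n,\ell,t)$ a list of positive points that includes an anchor of some box of $\mathcal B(y)$.*

**PROOF.** Let $k$ be the power of two with $8t^2\le k<16t^2$. For each $\sigma\in\Sigma_k$, start at $z=y$ and process $i=1,\ldots,n$ in turn. If $\sigma(i)=+$, replace $z_i$ by the upper endpoint of the current $A(z)_i$. If $\sigma(i)=-$, use the lower endpoint. The point stays positive, and we put the final point on the list.

Let $P$ be a guard for $y$ of size at most $t$. For $B,B'\in\mathcal B$ define
$$U^+(B,B')=\{i:\max B_i<\max B'_i\},\qquad U^-(B,B')=\{i:\min B_i>\min B'_i\}.$$
Since $2t/k+4t^2/k<1$, Lemma 6.1 gives a pattern that is zero on $P$ and that takes the corresponding sign somewhere on each of these sets of size at least $k^2$. Let $z$ be the final point for this pattern.

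Every box of $\mathcal B(z)$ contains $y$, and hence contains all intermediate points. Let $B,B'\in\mathcal B(z)$. If $i\in U^+(B,B')$ and $\sigma(i)=+$, then $z_i\ge\max B'_i>\max B_i$, which is impossible. So $|U^+(B,B')|<k^2$, and likewise $|U^-(B,B')|<k^2$. By Lemma 2.2(b), any $B\in\mathcal B(z)$ differs from $A(z)$ in at most $t+2k^2t\le\Delta$ sides. $\square$

From now on let $k$ be the power of two with $8\Delta\le k<16\Delta$. A *chart* consists of a positive point $z$, the box $S=A(z)$, and a set $J$ of coordinates. For $\sigma\in\Sigma_k$, obtain $z_\sigma$ from $z$ by moving each coordinate $i$ of sign $+$ to the upper endpoint of $S_i$, and each coordinate $i$ of sign $-$ to the lower endpoint.

Write $x|_Jw$ for the point that agrees with $x$ on $J$ and with $w$ elsewhere. The *slices* of the chart are the functions
$$f_\sigma(x)=f(x|_Jz_\sigma),\qquad\sigma\in\Sigma_k .$$
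Each slice is a union of at most $t$ boxes in $|J|$ dimensions, and an MQ to it is an MQ to $f$.

The algorithm of Figure 3 runs a copy of a given learning algorithm on each slice of each chart. A copy is suspended when it asks an EQ, and its pending hypothesis is denoted by $h_\sigma$. (Slices of dimension less than two can simply be tabulated.)

> **ALGORITHM LEARN_CHARTS**
>
> 1. Start with no charts.
> 2. Let $h(x)=1$ if and only if, for some chart, $x\in S$ and $h_\sigma(x)=1$ for at least half of the patterns. Ask EQ$(h)$. If the answer is YES, halt. Otherwise let $x$ be the counterexample.
> 3. If $h_\sigma(x)\ne f_\sigma(x)$ for some slice of some chart, pass $x$, restricted to $J$, to the copy for that slice. Go to 2.
> 4. If $x$ is positive, apply Lemma 6.2 to $x$, and create a chart with $J=\emptyset$ for each listed point. Go to 2.
> 5. If $x$ is negative, choose a chart that made $h(x)=1$. For each $\sigma$ with $f_\sigma(x)=1$, start with the set $E_\sigma$ of all coordinates outside $J$. Delete its elements one at a time, keeping $x|_{J\cup E_\sigma}z_\sigma$ negative, until no further deletion is possible. Add all the sets $E_\sigma$ to $J$, restart the copies of this chart, and go to 2.

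**Fig. 3.** Reducing the dimension.

**THEOREM 6.3.** *If $\mathrm{BOX}_t$ can be learned in time $T(n,\ell,t)$, then it can be learned in time $\mathrm{poly}(n,\ell,t,T(n',\ell,t))$, where $n'=\mathrm{poly}(t,\log n)$.*

**PROOF.** We analyze LEARN_CHARTS. Whenever Step 4 or Step 5 is reached, every $h_\sigma$ agrees with its slice at $x$.

Suppose that the point $z$ of some chart is an anchor of $B$. Then $B\subseteq S$. By Lemma 6.1(a), $z_\sigma\in B$ for all but a fraction $2\Delta/k\le1/4$ of the patterns. So each point of $B$ is accepted by at least three quarters of the slices, whatever $J$ is. Consequently, when Step 4 is applied to $x$, no box containing $x$ has an anchor among the existing charts. Afterwards one of them does. Hence Step 4 is applied at most $t$ times.

Next consider Step 5 for a fixed chart. Call $B\in\mathcal B$ *close* if $S_i\not\subseteq B_i$ for fewer than $2k^2$ coordinates $i\notin J$. A box that is not close misses the endpoint of $S_i$ in one fixed direction for at least $k^2$ coordinates $i\notin J$. By Lemma 6.1(b), for all but a fraction $2t/k\le1/4$ of the patterns, the point $x|_Jz_\sigma$ lies only in close boxes.

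At least half of the patterns have $f_\sigma(x)=1$. So for one of these, $x|_Jz_\sigma$ lies in a close box $B$. As $x|_{J\cup E_\sigma}z_\sigma$ is negative and $x\in S$, the set $E_\sigma$ contains a coordinate $i$ with $x_i\in S_i\setminus B_i$. Charge the step to $B$. The number of coordinates $i\notin J$ with $S_i\not\subseteq B_i$ never increases, and it has just decreased from a value below $2k^2$. Hence Step 5 is applied at most $2k^2t$ times to each chart.

When the deletions stop, $E_\sigma\subseteq R(x|_{J\cup E_\sigma}z_\sigma)$, so $|E_\sigma|\le t$ by Lemma 2.2(c). Therefore
$$|J|\le n':=2k^2t^2|\Sigma_k|=\mathrm{poly}(t,\log n)$$
at all times.

Only polynomially many copies are ever started. Each receives correct answers about its slice, so each runs for at most $T(n',\ell,t)$ steps. This bounds the number of applications of Step 3, and the theorem follows. $\square$

**THEOREM 6.4.** *The class $\mathrm{BOX}_t$ can be learned deterministically, from membership and equivalence queries, in time*
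$$\mathrm{poly}(n,\log\ell)\cdot2^{O(t^{1/3}\log^3t)}.$$

**PROOF.** Theorems 5.3 and 2.1 give an algorithm with running time
$$\mathrm{poly}(\log\ell)\cdot2^{O(t^{1/3}\log t\,\log^2(nt))}.$$
Theorem 6.3 converts it into one with running time
$$\mathrm{poly}(n,\ell)\cdot2^{O(t^{1/3}\log t\,\log^2(t+\log n))}.$$
If $\log n\le t$, the exponent is $O(t^{1/3}\log^3t)$. If $\log n>t$, it is $O((\log n)^{1/3}(\log\log n)^3)=O(\log n)$. In both cases the time is $\mathrm{poly}(n,\ell)\cdot2^{O(t^{1/3}\log^3t)}$. A second application of Theorem 2.1 completes the proof. $\square$

For $t=O(\log^3n/(\log\log n)^9)$ we have $t^{1/3}\log^3t=O(\log n)$. This gives:

**COROLLARY 6.5.** *Unions of $O(\log^3n/(\log\log n)^9)$ boxes in $[\ell]^n$ can be learned deterministically in time $\mathrm{poly}(n,\log\ell)$.*
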